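# Online learning with graph-structured feedback against eavesdropping adversaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $T$-round online learning with a feedback graph $G$ and switching costs, when the adversary observes the player's actions only through a memoryless channel $W$. We introduce a single-letter quantity $\rho(G,W)$ and show that the long-run minimax regret per round lies between $c\rho$ and $C\rho\log^2(2/\rho)$, with universal constants, for every observable graph and every channel. The answer depends on how the channel is oriented relative to the graph. For instance, an alarm that detects one action with probability $q$ costs $\widetilde\Theta(q^{2/3})$ per round if that action reveals all losses, and $\widetilde\Theta(q^{1/2})$ otherwise. Up to logarithms, our bounds match at every horizon for all graphs that are not strongly revealing. For a fixed number of actions, they also do so for the full-information game, and for every graph when the channel is symmetric.

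## 1 Introduction

In online learning with graph-structured feedback [2], a directed graph specifies which losses the player sees after choosing an action. Full information, bandits, apple tasting and the revealing action game are special cases. The adversary is usually described more coarsely: it sees nothing of the player's actions (*oblivious*), or it sees them exactly (*adaptive*).

Feng and Loh [1] examined both kinds of adversary. They showed that the standard regret bounds of Alon et al. [3] persist against adaptive adversaries, and they studied which graphs become harder when an oblivious adversary is combined with switching costs. With such costs, the rate is $\sqrt T$ for full information [4] and $T^{2/3}$ for bandits [5]. After further progress by Arora et al. [6], Cesa-Bianchi et al. [7] found the rate for every graph.

These switching-cost results require the player's actions to be secret. An adversary that sees the previous action forces linear regret by penalizing it; see [8, Appendix A]. We therefore ask the feedback question on behalf of the other side: *if the adversary also receives partial feedback, through an arbitrary channel, which leaks are costly, and how does this depend on the player's graph?* Leakage has been studied in one-shot games [10], but we know of no regret bounds for general channels in the present setting.

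Our results are as follows:

- For every observable graph and every channel, we give an algorithm with regret $\widetilde O(\rho T+\gamma^{1/3}T^{2/3})$. Here $\gamma$ is the domination number and $\rho$ is the *exposure* of Definition 2.
- We prove a lower bound of $c\rho T-C$ for every graph and channel. Thus $\rho$ determines the long-run regret up to a factor $\log^2(2/\rho)$, with no dependence on the number of actions.
- For strongly revealing graphs, we replace $T^{2/3}$ by $\sqrt T$ when the graph is complete or the channel is symmetric.

The oblivious problem solved in [7] is the case $\rho=0$. Appendix A tabulates the bounds, including the one finite-horizon case in which a polynomial gap remains.

Section 2 defines the model and the exposure. Sections 3 and 4 contain the general upper and lower bounds, Section 5 treats strongly revealing games, and Section 6 lists open questions.

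**Notation:** The symbols $c,C$ denote positive universal constants that may change between lines, and $C_0,C_1,C_2$ denote fixed ones. We write $x_+=\max\{x,0\}$, $\log=\log_2$, $\mathrm{TV}$ for total variation distance, and $H^2(P,Q)=\sum_z(\sqrt{P(z)}-\sqrt{Q(z)})^2$.

## 2 Background and preliminaries

### 2.1 Adversaries and regret

Let $G=(V,E)$ be a directed graph on $K\ge2$ actions. A *channel* is a family $W=(W_x)_{x\in V}$ of distributions on a finite alphabet $\mathcal Z$. Both sides know $G$, $W$ and $T\ge2$, and both may randomize. In round $t$:

1. The adversary chooses $\ell_t\in[0,1]^V$ as a function of $Z_1,\dots,Z_{t-1}$.
2. The player chooses $X_t$ and then observes $\ell_t(x)$ for all $x\in N^{\rm out}(X_t)$.
3. A signal $Z_t\sim W_{X_t}$ is shown to the adversary only.

With $M_T$ denoting the number of switches, the regret is
$$R_T=\max_{x\in V}\ \mathbb E\Big[\sum_{t=1}^T\big(\ell_t(X_t)-\ell_t(x)\big)+M_T\Big].$$
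This is the standard pseudo-regret plus switching costs, so the comparator is evaluated on the losses that actually occurred. We write $R^*_T(G,W)$ for its minimax value. When convenient, we extend the game past round $T$ with zero losses.

### 2.2 Feedback graphs

A graph is *observable* if every vertex has an in-neighbor. Its *domination number* $\gamma$ is the least number of vertices whose out-neighborhoods cover $V$.

**Definition 1 (Watching).** For $u\ne v$, we say that $u$ *watches* $v$ if $\{u,v\}\subseteq N^{\rm out}(u)$. The graph is *strongly revealing* [7] if in every pair of actions, at least one watches the other.

**Proposition 1** ([7, Theorem 1]). *Against oblivious adversaries, the minimax regret is $\widetilde\Theta(\sqrt T)$ for strongly revealing graphs, $\widetilde\Theta(\min\{T,\gamma^{1/3}T^{2/3}\})$ for other observable graphs, and $\Theta(T)$ otherwise. The hidden factors are polylogarithmic in $K$ and $T$.*

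These lower bounds hold for every channel, since the adversary may ignore its signals. From now on, $G$ is observable.

### 2.3 Exposure

For $u\neq v$ and $\kappa>0$, let
$$b_{uv}(z)=\Big(1-\frac{W_v(z)}{W_u(z)}\Big)_+,\qquad D_\kappa(u,v)=\sum_z W_u(z)\,b_{uv}(z)\min\{b_{uv}(z),\kappa\},$$
with $b_{uv}(z)=0$ if $W_u(z)=0$. Thus $D_\kappa(u,v)$ measures the evidence for $u$ against $v$, with the strength of each signal capped at $\kappa$.

**Definition 2 (Exposure).** Set $\rho_{uv}=0$ if $W_u=W_v$. Otherwise, let $\rho_{uv}$ be the positive solution $r$ of
$$r^2=\begin{cases}D_{\sqrt r}(u,v)&\text{if $u$ watches $v$},\\ D_1(u,v)&\text{otherwise.}\end{cases}$$
The *exposure* is $\rho=\rho(G,W)=\max_{u\ne v}\rho_{uv}$.

When $W_u\ne W_v$, the ratio $D_{\sqrt r}/r^2$ decreases continuously from $\infty$ to $0$. The solution is therefore unique, and it is at most $1$. Moreover, for every positive $r\in[\rho,1]$,
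$$D_{\sqrt r}(u,v)\le r^2\ \text{ for all }u\ne v,\qquad D_1(u,v)\le r^2\ \text{ if $u$ does not watch $v$}.\tag{1}$$

*Example 1 (Noise).* Let $W_x$ be Bernoulli with mean $\theta_x\in[1/4,3/4]$. Then $\rho=\Theta(\max_{u,v}|\theta_u-\theta_v|)$ for every graph.

*Example 2 (Alarm).* Suppose that one action $u$ sets off an alarm with probability $q$, and that the others are silent. For $\kappa\le1$, we have $D_\kappa(u,v)=q\kappa$ and $D_1(v,u)=q^2$. Hence $\rho=q^{2/3}$ if $N^{\rm out}(u)=V$, and $\rho=q^{1/2}$ otherwise. Both cases occur in apple tasting, with channels that differ only by swapping the two actions.

## 3 Upper bounds

**Theorem 1.** *For every observable graph and every channel,*
$$R_T^*(G,W)\le C\rho T\log^2(2/\rho)+C(\gamma\ln K)^{1/3}T^{2/3}\log^2T,$$
*where the first term is zero if $\rho=0$.*

Mini-batching [9] holds a random action for $\tau$ rounds, which lets the adversary guess it with an advantage of up to order $\rho\sqrt\tau$. Balancing this against the switching rate $1/\tau$ gives only $\rho^{2/3}$ per round. To improve on this, we use the fact that an adversary profits from weak evidence only by creating large differences between losses. The player can turn such differences into gains, as long as the moves that collect them do not leak too much.

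Fix $\tau=2^m\ge2$ with $\tau\rho\le1$, and consider a block of $\tau$ rounds. Condition on the earlier history and on the adversary's coins. The losses in the block are then deterministic, nonanticipating functions of its signals $z\in\mathcal Z^\tau$. Let $L(x)$ be the total loss of $x$ in the block, and let $\mathbb E_i$ denote expectation under $z\sim W_i^\tau$. Put
$$\Delta_{ij}=(L(i)-L(j))_+,\qquad \nu_{ij}=\mathbb E_i\big[(L(i)-L(j))^2\big]/\tau .$$
The *cost* of the block is the player's loss plus its switches, counting one on entry. For a comparator distribution $q$, the *surcharge* of a routine with home action $i$ is
$$\mathcal X=\mathbb E\big[\mathrm{cost}-\langle q,L\rangle\big]-\mathbb E_i\big[L(i)-\langle q,L\rangle\big].$$
The first expectation uses the signals that the routine really produces. Holding $i$ has surcharge $1$.

**Lemma 1.** *For $i\ne j$, there are routines with home action $i$ that satisfy the following for every $q$.*

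*(a) If $i$ watches $j$, then $\mathrm{Guard}(i,j)$ has $\mathcal X\le-\mathbb E_i(\Delta_{ij}-U)_++C$, where $U=C_1m\sqrt\tau$.*

*(b) If $j$ watches $i$, then $\mathrm{Probe}(i,j)$ has $\mathcal X\le-\mathbb E_i[\Delta_{ij}^2]/(8m\tau)+Cm^2$.*

*(c) If $D_1(i,j),D_1(j,i)\le\tau^{-2}$, then for all $0<\lambda\le1/320$, the surcharges of $\mathrm{Bet}(i,j)$ and $\mathrm{Bet}(j,i)$ sum to at most*
$$-\frac{\nu_{ij}+\nu_{ji}}{32}+3\lambda\sum_xq_x(\nu_{ix}+\nu_{jx})+\frac C\lambda .$$

By (1), part (c) applies whenever neither action watches the other. The routines are given in Appendix B. Guard and Probe use a randomized version of the comparison probes of [7], and the principle that gains within a block can pay for second moments also appears there. Guard's exponentially increasing commitment follows an idea from [11, 12].

> **Algorithm 1: One block, given a distribution $p$**
>
> 1. Draw $I,J,J'\sim p$ independently, and toss a fair coin.
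> 2. If $I=J$, hold $I$. If $I$ watches $J$, run $\mathrm{Guard}(I,J)$.
> 3. Otherwise, on heads, run $\mathrm{Guard}(I,J')$ if $I$ watches $J'$, and hold $I$ if not.
> 4. On tails, run $\mathrm{Probe}(I,J)$ if $J$ watches $I$, and $\mathrm{Bet}(I,J)$ if not.

**Lemma 2.** *Algorithm 1 satisfies $\mathbb E[\mathrm{cost}-\langle p,L\rangle]\le Cm^2$.*

The proof is in Appendix B.5. We choose $p$ by label-efficient exponential weights [13].

*Proof of Theorem 1.* Fix a dominating set of size $\gamma$, and assign to each $x$ an in-neighbor $d(x)$ in it. Each round is independently an *exploration round* with probability $1/(\tau+1)$. In such a round, the player pauses Algorithm 1 and plays a uniform element of the dominating set. A block ends after $\tau$ ordinary rounds, and $L_b$ sums the losses over the ordinary rounds of block $b$. Let $\widehat L_b(x)$ be $\gamma\tau$ times the sum of $\ell_t(x)$ over the block's exploration rounds at $d(x)$. Block $b$ uses
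$$p_b(x)\propto\exp\Big(-\eta\sum_{b'<b}\widehat L_{b'}(x)\Big).$$

Lemma 2 applies after conditioning also on the exploration rounds and their signals. Since $\ell_t$ is independent of the exploration coin of round $t$, the vectors $\widehat L_b$ and $L_b$ have the same mean given the earlier blocks. The number $N$ of exploration rounds in a block is negative binomial, with $\mathbb EN=1$ and $\mathbb E[N(N-1)]\le2$. Hence $\mathbb E[\widehat L_b(x)^2]\le3\gamma\tau^2$, again given the earlier blocks. Each exploration round costs at most $3$.

For nonnegative losses, exponential weights satisfies
$$\sum_b\big(\langle p_b,\widehat L_b\rangle-\widehat L_b(x)\big)\le\frac{\ln K}\eta+\frac\eta2\sum_{b,y}p_b(y)\widehat L_b(y)^2 .$$
Summing over $\lceil T/\tau\rceil$ blocks and optimizing $\eta$ gives, for $\tau\le T$,
$$R_T\le Cm^2T/\tau+C\sqrt{\gamma\tau T\ln K}.$$
Take $\tau$ to be the largest power of two not exceeding $\min\{1/\rho,(T/(\gamma\ln K))^{1/3}\}$. If this minimum is below $2$, the claim follows from $R_T^*\le T$. ∎

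## 4 Lower bounds

Suppose that $\rho=\rho_{uv}>0$. Let $\kappa=\sqrt\rho$ if $u$ watches $v$, and $\kappa=1$ otherwise. The adversary scores its signals by $\varphi=\min\{b_{uv},\kappa\}/\rho$. Write $W_x\varphi$ for the mean of $\varphi$ under $W_x$. On the support of $\varphi$ we have $W_u-W_v=W_ub_{uv}$, so Definition 2 gives
$$W_u\varphi-W_v\varphi=\rho,\qquad W_v\varphi^2\le W_u\varphi^2\le1,\qquad0\le\varphi\le\kappa/\rho.\tag{2}$$
In both constructions below, all actions other than $u$ and $v$ have loss $1$. The player's *excess* is its loss plus switches, minus the average of the losses of $u$ and $v$. The expected excess is a lower bound on $R_T$.

### 4.1 Evidence for an action that does not watch its rival

**Theorem 2.** *If $u$ does not watch $v$, then $R_T^*(G,W)\ge\rho T/80-1/4$.*

The adversary queues the evidence and pays it out as an advantage for $v$. Let $a=1/20$ and $\mu=a(W_u\varphi+W_v\varphi)/2$, and define
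$$Y_1=0,\qquad Y_{t+1}=(Y_t-\tfrac14)_++a\varphi(Z_t),\qquad g_t=\min\{Y_t,\tfrac14\}-\mu .$$
At least one of $u,v$ lies outside $N^{\rm out}(u)$. Choose one such action, fix the loss of the other at $1/4$, and require $\ell_t(u)-\ell_t(v)=g_t$. Both losses lie in $[0,1/2]$, and playing $u$ reveals only constants. Appendix C.1 shows that the backlog accumulated during a stay at $u$ is too small on average to pay for a switch.

### 4.2 Evidence for an action that watches its rival

**Theorem 3.** *If $u$ watches $v$, then $R_T^*(G,W)\ge c\rho T-C$, even if the player is shown all losses.*

A long payout would now be noticed, so the adversary hides its bias in the sign of a random walk. Let $n=\lfloor1/\rho\rfloor$. It repeats the following two phases, each of length $n$.

- In the first phase, $\ell_t(u)=\ell_t(v)=1/4$. The adversary computes a number $y\in[-1/2,1/2]$ from the signals of this phase.
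- In the second phase, $\ell_t(u)=(1+\xi_t)/4$ and $\ell_t(v)=(1-\xi_t)/4$. Here $\xi\in\{\pm1\}^n$ has probability $2^{-n}(1+y\psi(\xi))$, where $\psi(\xi)=\operatorname{sign}\sum_t\xi_t$.

Appendix C.2 specifies $y$ and completes the proof. Combining Theorems 1–3 with Proposition 1 gives our main conclusion.

**Corollary 1.** *For every observable graph and every channel,*
$$c\rho\le\liminf_{T\to\infty}\frac{R_T^*}T\le\limsup_{T\to\infty}\frac{R_T^*}T\le C\rho\log^2\frac2\rho .$$
*If the graph is not strongly revealing, then $R_T^*=\widetilde\Theta\big(\min\{T,\gamma^{1/3}T^{2/3}\}+\rho T\big)$ for all $T$.*

## 5 Strongly revealing games

For strongly revealing graphs, the term $T^{2/3}$ exceeds the oblivious rate. We give two sharper bounds. Let $h=\max_{u\ne v}\sqrt{D_1(u,v)}$, so that $h\ge\rho$.

**Theorem 4.** *If $G$ is strongly revealing, then $R_T^*\le C(\sqrt{KT\ln T}+hT)$.*

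*Proof.* Let $\tau$ be the largest power of two not exceeding $\min\{1/h,\sqrt{T/(K\ln T)}\}$. The claim is trivial unless $\tau\ge2$. Set $\lambda=1/2000$.

In each block, draw $I,J\sim p$ independently and toss a fair coin. On heads, or if $I=J$, hold $I$. Otherwise run $\mathrm{Bet}(I,J)$. Put $\bar\nu=\sum_{i,j}p_ip_j\nu_{ij}$ and $\delta_{ix}=L(i)-L(x)$. Lemma 1(c), with $q$ concentrated at $x$, gives
$$\mathbb E[\mathrm{cost}-L(x)]\le\sum_ip_i\,\mathbb E_i\big[\delta_{ix}+2\lambda\delta_{ix}^2/\tau\big]-\bar\nu/64+C .$$

For each pair, fix a member $o(i,x)=o(x,i)$ that watches the other. By Lemma 4 in Appendix B.1, each expectation on the right is at most $\mathbb E_{o(i,x)}f_{ix}+C$, where $f_{ix}=\delta_{ix}+6\lambda\delta_{ix}^2/\tau$. The player can compute
$$\widehat G(x)=\frac{2\cdot\mathbf 1\{\text{heads}\}}{p_I}\sum_{i\ne x:\ o(i,x)=I}p_if_{ix},$$
and we obtain $\mathbb E[\mathrm{cost}-L(x)]\le\mathbb E\widehat G(x)-\bar\nu/64+C$.

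We have $p_x|\widehat G(x)|\le4p_x|\delta_{Ix}|$ for $x\ne I$, and $p_I|\widehat G(I)|\le4\sum_ip_i|\delta_{Ii}|$. These bounds and the antisymmetry of $\delta$ imply
$$p_x|\widehat G(x)|\le4\tau,\qquad\mathbb E\sum_xp_x^2\widehat G(x)^2\le16\tau\bar\nu,\qquad\mathbb E\langle p,\widehat G\rangle\le12\lambda\bar\nu .$$

Update $p$ by log-barrier mirror ascent from the uniform distribution, with step $\eta=\lambda/\tau$. When $\eta p_b(x)|\widehat G_b(x)|\le1/2$ always holds, the standard local-norm bound (see, e.g., [15]) states that for every distribution $q$,
$$\sum_b\langle q-p_b,\widehat G_b\rangle\le\frac1\eta\sum_x\ln\frac1{Kq_x}+\eta\sum_{b,x}p_b(x)^2\widehat G_b(x)^2 .$$
Let $q$ mix the comparator with the uniform distribution, giving the latter weight $1/T$. This costs $O(1)$, since $|\mathbb E\widehat G_b(x)|\le2\tau$. As $28\lambda\le1/64$, the terms in $\bar\nu$ have a nonpositive sum. Therefore $R_T\le C(K\tau\ln T+T/\tau)$. ∎

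**Theorem 5.** *In the full-information game, $R_T^*\le C(\sqrt{T\ln K}+K^{3/2}\rho T)$.*

*Proof.* Let $\tau=\lfloor\min\{\sqrt{T/\ln K},\,c/(K^{3/2}\rho)\}\rfloor$. The claim is trivial if $\tau=0$. We play in epochs. At the start of each, let $p$ be the exponential weights distribution with step $1/(4\tau)$. Counting rounds from the start of the epoch, define
$$A_t(x)=\sum_{k\le t}\big(\ell_k(x)-\langle p,\ell_k\rangle\big),\qquad\Phi_t=\sum_xp_xA_t(x)^2 .$$
The epoch ends at the first time $\sigma$ with $\Phi_\sigma\ge12\tau$ or $\sigma=\tau$.

Draw $I,J\sim p$ and a uniform $s\in[\tau]$ independently, and let $g_t=\ell_t(I)-\ell_t(J)$. Play $I$ through round $s$. If the epoch has not ended, move to $J$ for its remainder with probability $(1+g_s)/2$. Put
$$\Gamma=\sum_{t\le\sigma}\big(\ell_t(X_t)-\langle p,\ell_t\rangle\big)+2+\frac{\Phi_\sigma}{4\tau}-\frac{4\sigma}\tau .$$
The usual potential argument, with $e^{-w}\le1-w+w^2$ for $|w|\le1$, bounds the regret by $\sum_{\rm epochs}\Gamma+4\tau\ln K+4(T+\tau)/\tau$. It remains to show that $\mathbb E\Gamma\le0$ given the earlier epochs.

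For a fixed loss sequence, the first sum in $\Gamma$ has mean
$$-\frac1{2\tau}\,\mathbb E\sum_{s<t\le\sigma}g_sg_t\le-\frac{\Phi_\sigma}{2\tau}+\frac\sigma{4\tau}.$$
The stopping rule then gives $\mathbb E\Gamma\le-1$.

In general, generate the signals from $K$ independent streams of length $\tau$, one per action. By Lemma 3(a), replacing all streams with streams from one fixed $W_x$ changes the law by at most $CK\rho\sqrt\tau$ in total variation, for each value of the player's coins. After the replacement, the losses are independent of those coins. We always have $\sqrt{\Phi_t}\le\sqrt{12\tau}+1/2$, so $|\Gamma|\le C\sqrt\tau(p_I^{-1/2}+p_J^{-1/2})$. This envelope has mean at most $C\sqrt{K\tau}$. Hence $\mathbb E\Gamma\le-1+CK^{3/2}\rho\tau\le0$ for small enough $c$. ∎

Call $W$ *symmetric* if $D_1(u,v)$ is the same for all $u\ne v$. In that case, $h=\rho$ unless every action watches every other.

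**Corollary 2.** *Fix $K$. If $G$ is the full-information graph, or if $G$ is strongly revealing and $W$ is symmetric, then $R_T^*=\widetilde\Theta(\sqrt T+\rho T)$, uniformly in $W$ and $T$.*

## 6 Discussion

Once actions leak, an observable graph affects the long-run regret, up to logarithms, only through the relation "$u$ watches $v$". The independence number, the domination number and the distinction between strong and weak observability play no further role. Watching a rival protects the player against rare, strong evidence, but not against frequent, weak evidence.

Two gaps remain. First, we do not know whether a logarithmic factor is needed in Corollary 1. For fixed $K$, Theorem 5 removes it under full information. Second, our bounds may differ polynomially for an incomplete, strongly revealing graph when both $h\gg\rho$ and $T\ll\rho^{-3}$. We expect the rate $\sqrt T+\rho T$ there as well, but have not proved it.

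## Appendix A: Summary of bounds

The table is for fixed $K$ and omits logarithmic factors.

| Graph | Oblivious [7] | Lower bound | Upper bound |
|---|---|---|---|
| Full information | $\sqrt T$ | $\sqrt T+\rho T$ | $\sqrt T+\rho T$ |
| Other strongly revealing | $\sqrt T$ | $\sqrt T+\rho T$ | $\min\{\sqrt T+hT,\ T^{2/3}+\rho T\}$ |
| Other observable | $T^{2/3}$ | $T^{2/3}+\rho T$ | $T^{2/3}+\rho T$ |

## Appendix B: Proofs for Section 3

### B.1 Auxiliary lemmas

**Lemma 3.** *Let $r\in[\rho,1]$ be positive, let $n\le1/r$, and let $u\ne v$.*

*(a) $\mathrm{TV}(W_u,W_v)\le2r$ and $\mathrm{TV}(W_u^n,W_v^n)\le Cr\sqrt n$.*

*(b) If $u$ does not watch $v$, then $\Lambda=W_v^n/W_u^n$ satisfies $\mathbb E_{W_u^n}(1-\Lambda)_+^2\le Cr^2n$.*

*Proof.* All expectations are under $W_u$. Write $b=b_{uv}$, $b'=b_{vu}$ and $\zeta=b\mathbf 1\{b>\sqrt r\}$. By (1), $\mathbb E\zeta\le r^{3/2}$ and $\mathbb E(b-\zeta)^2\le r^2$. Thus $\mathrm{TV}(W_u,W_v)=\mathbb Eb\le2r$.

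Let $\xi=\min\{W_v/W_u-1,\sqrt r\}$, whose negative part is $b$. Where $\xi>0$, we have $W_u\xi\le W_vb'$ and $\xi\le2\min\{b',\sqrt r\}$. Hence $\mathbb E\xi_+^2\le2r^2$. Also,
$$-\mathbb E\xi=\sum_z\big(W_v(z)-(1+\sqrt r)W_u(z)\big)_+\le2r^{3/2},$$
because each nonzero term is at most $W_vb'$ and has $b'\ge\sqrt r/2$.

It follows that $\xi+\zeta$ has mean at most $2r^{3/2}$ in absolute value and second moment at most $3r^2$. In case (b), the same holds for $\xi$. For i.i.d. variables $\chi_t$ with these bounds, $\prod_{t\le n}(1+\chi_t)$ has mean $1+O(nr^{3/2})$ and variance $O(nr^2)$. Since $nr\le1$,
$$\mathbb E\Big(1-\prod_{t\le n}(1+\chi_t)\Big)^2\le Cnr^2 .$$
Part (b) follows from $\Lambda\ge\prod_t(1+\xi_t)$. For (a), the identity $1+\xi=(1+\xi+\zeta)(1-\zeta)$ gives
$$\mathrm{TV}(W_u^n,W_v^n)=\mathbb E(1-\Lambda)_+\le\mathbb E\Big|1-\prod_t(1+\xi_t+\zeta_t)\Big|+n\,\mathbb E\zeta\le Cr\sqrt n.\qquad∎$$

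**Lemma 4.** *Suppose that $D_1(i,j),D_1(j,i)\le\tau^{-2}$. Let $P$ be a law on $\mathcal Z^\tau$ under which each signal, given the preceding ones, has law $W_i$ or $W_j$. If $|F|\le3\tau$ and $0<\lambda\le1$, then*
$$\mathbb E_PF\le\mathbb E_iF+\lambda\,\mathbb E_i[F^2]/\tau+C/\lambda .$$

*Proof.* We have $H^2(W_i,W_j)\le D_1(i,j)+D_1(j,i)\le2/\tau^2$. Let $Q=W_i^\tau$. Summing out the signals from last to first gives $\sum\sqrt{PQ}\ge(1-\tau^{-2})^\tau$, so $H^2(P,Q)\le2/\tau$. Write
$$P-Q=2\sqrt Q(\sqrt P-\sqrt Q)+(\sqrt P-\sqrt Q)^2.$$
By Cauchy–Schwarz, $\mathbb E_PF-\mathbb E_iF\le2\sqrt{2\mathbb E_i[F^2]/\tau}+6$, which implies the claim. ∎

In the *ideal game* with home action $i$, every signal is drawn from $W_i$, whatever the player does. The losses are then independent of the routine's coins. We call $L(i)-\mathrm{cost}$ the *gain*.

**Lemma 5.** *Suppose that a routine plays only $i$ and $j$. Suppose also that all plays of $j$ lie in successive stages, delimited by stopping times, where stage $l$ lasts at most $n_l\le\tau$ rounds. Then*
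$$\mathcal X\le-\mathbb E_{\rm ideal}[\mathrm{gain}]+C_0\sum_l\sqrt{n_l}\ \mathbb P_{\rm ideal}(\text{stage $l$ begins}).$$

*Proof.* Couple the real and ideal games, using the same coins and, until they differ, the same signals outside the stages. Given a common history, the two versions of stage $l$ are the same randomized function of a stream of $n_l$ signals, read whenever $j$ is played. This stream has law $W_j^{n_l}$ in one game and $W_i^{n_l}$ in the other. By Lemma 3(a) with $r=1/\tau$, the stage can be coupled with failure probability at most $C\sqrt{n_l}/\tau$. A failure changes $\mathrm{cost}-\langle q,L\rangle$ by at most $3\tau$. Sum over the stage of the first failure. ∎

Given $a_1,a_2,\ldots\in[-1,1]$, a *token* is a pair $(s,\omega)$ consisting of a birth round $s$ and a threshold $\omega\in[0,1]$. It is *alive at* $t\ge s$ if $a_s+\dots+a_k>\omega$ for all $k\in[s,t]$.

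**Lemma 6.** *Let $Y_0=0$ and $Y_t=(Y_{t-1}+a_t)_+$. Then*
$$\sum_{s\le t}\mathrm{Leb}\{\omega:(s,\omega)\text{ is alive at }t\}=Y_t.$$

*Proof.* Let $A_k$ be the partial sums, with $A_0=0$, and let $\mu_s=\min_{s\le k\le t}A_k$. The $s$-th term is $(\mu_s-A_{s-1})_+=\mu_s-\mu_{s-1}$. The sum telescopes to $A_t-\min_{0\le k\le t}A_k=Y_t$. ∎

In the next three subsections, $g_t=\ell_t(i)-\ell_t(j)$ and $S_t=g_1+\dots+g_t$.

### B.2 Proof of Lemma 1(a)

Let $w=\sqrt\tau$, $C_1=C_0+7$ and $B=C_1w$, so that $U=mB$.

> **Guard$(i,j)$.** Draw $k\in[m]$ with probability $\pi_k=2^k/(2\tau-2)$. Play $i$ through the first round $\sigma$ with $S_\sigma\ge kB$. At the start of each later round, create a $\mathrm{Poisson}(1/w)$ number of tokens for the sequence $a_t=-g_t$, with independent uniform thresholds. Play $i$ in round $t>\sigma$ if a token is born in $t$ or is alive at $t-1$. Otherwise play $j$.

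The routine can track its tokens because $i$ watches $j$. Fix the losses in the ideal game, and let $M=\max_{0\le t\le\tau}S_t$. If $M<kB$, the routine holds $i$. Suppose that $M\ge kB$. For $t\ge\sigma$, let $M_t=\max_{\sigma\le s\le t}S_s$ and $Y_t=M_t-S_t$. By Lemma 6, the routine plays $j$ in round $t>\sigma$ with probability $e^{-1/w}e^{-Y_{t-1}/w}$.

Let $F(y)=w(1-e^{-y/w})$ for $y\ge0$, and $F(y)=y$ for $y<0$. Its derivative is $(1/w)$-Lipschitz, and $F(Y_{t-1}-g_t)=F(Y_t)-(M_t-M_{t-1})$. Therefore
$$g_te^{-Y_{t-1}/w}\ge(M_t-M_{t-1})-\big(F(Y_t)-F(Y_{t-1})\big)-\frac1{2w}.$$
The sum over $t>\sigma$ is at least $M-kB-1-3w/2$. The factor $e^{-1/w}$ costs at most $w$, and the expected number of switches after entry is at most $2w+1$. Treating all rounds after $\sigma$ as one stage, Lemma 5 charges a further $C_0w$. Apart from the entry cost, the gain net of this charge is thus at least $M-(k+1)B$.

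Let $k_*=\min\{m,\lfloor M/B\rfloor\}$. Since $\sum_{k=1}^{k_*}2^k(k_*-k-1)=-2k_*$,
$$\sum_{k\le k_*}\pi_k\big(M-(k+1)B\big)=(M-k_*B)\sum_{k\le k_*}\pi_k-\frac{k_*B}{\tau-1}\ge(M-U)_+-C .$$
As $M\ge\Delta_{ij}$, the claim follows. ∎

### B.3 Proof of Lemma 1(b)

An *$l$-window* is one of the dyadic intervals of length $2^l$ that partition $[\tau]$.

> **Probe$(i,j)$.** Draw $k\in\{0,\dots,m\}$, $s\in[\tau]$ and $\omega\in[0,1]$ uniformly and independently. Play $j$ in round $s$. Play $j$ in round $t>s$ if $t$ lies in the $k$-window of $s$ and the token $(s,\omega)$, for the sequence $g$, is alive at $t-1$. Play $i$ in all other rounds.

This is feasible because $j$ watches $i$. Fix the losses in the ideal game. In a window $\mathcal I$, run the recursion $Y_t=(Y_{t-1}+g_t)_+$ from zero, and call its final value $Y(\mathcal I)$. Define
$$e_l=\frac1\tau\sum_{l\text{-windows }\mathcal I}Y(\mathcal I)^2,\qquad\text{so that}\qquad e_m\ge\frac{\Delta_{ij}^2}\tau .$$
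We have $2Y_{t-1}g_t\ge Y_t^2-Y_{t-1}^2-1$. By Lemma 6, given $k$, the expected loss saved after round $s$ is
$$\frac1\tau\sum_{k\text{-windows }\mathcal I}\ \sum_{t\in\mathcal I}Y_{t-1}g_t\ge\frac{e_k-1}2 .$$
Round $s$ and the switches cost at most $4$.

Let $N$ be the length of the visit to $j$. If $N>2^l$, the token is alive at the end of the $l$-window of $s$. Lemma 6 and Cauchy–Schwarz give
$$\mathbb P(N>2^l)\le\frac1\tau\sum_{l\text{-windows }\mathcal I}Y(\mathcal I)\le\sqrt{e_l/2^l}.$$
Apply Lemma 5, taking as stages the first round of the visit and its rounds $2^l+1,\dots,2^{l+1}$ for $0\le l<m$. This yields
$$\mathcal X\le C+\mathbb E_i\sum_{l=0}^m\Big(C_0\sqrt{e_l}-\frac{e_l}{2(m+1)}\Big)\le Cm^2-\frac{\mathbb E_ie_m}{4(m+1)},$$
where we used $C_0\sqrt e\le e/(4(m+1))+C_0^2(m+1)$. ∎

### B.4 Proof of Lemma 1(c)

> **Bet$(i,j)$.** Draw a uniform $s\in[\tau]$. Independently, let $t=\tau$ with probability $1/2$, and let $t$ be uniform on $[\tau]$ otherwise. If $s<t$, then in round $s$ choose $i$ or $j$ by a fair coin and play an in-neighbor of it. Set $e=\ell_s(i)$ or $e=-\ell_s(j)$ accordingly. With probability $(1+e)/2$, play $j$ in rounds $s+1,\dots,t$. Play $i$ in all other rounds.

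For fixed losses, define the following averages over $s$ and $t$:
$$A=\tfrac12\mathbb E\big[(S_t-S_s)\mathbf 1\{s<t\}\big],\qquad\Psi=\mathbb E[S_t^2].$$
Then $\Psi\ge S_\tau^2/2$, $\mathbb E(S_t-S_s)^2\le6\Psi$ and $A^2\le2\Psi$. Given $s<t$, the routine moves to $j$ with probability $1/2+g_s/4$. Also,
$$2\sum_{s<t}g_s(S_t-S_s)=S_t^2-\sum_{s\le t}g_s^2.$$
The expected gain is therefore at least $A+\Psi/(8\tau)-C$.

By Lemma 3(a), replacing the real signal of round $s$ by a draw from $W_i$ changes the surcharge by $O(1)$. After this replacement, fix the routine's coins and apply Lemma 4 to $F=\mathrm{cost}-\langle q,L\rangle$. Averaged over the coins,
$$\mathbb E_i[F^2]\le3\tau\sum_xq_x\nu_{ix}+18\,\mathbb E_i\Psi+C.$$
Hence
$$\mathcal X\le-\mathbb E_iA-\Big(\frac18-18\lambda\Big)\frac{\mathbb E_i\Psi}\tau+3\lambda\sum_xq_x\nu_{ix}+\frac C\lambda .$$
Exchanging $i$ and $j$ negates $A$ and preserves $\Psi$. Lemma 4 also gives $\mathbb E_jA-\mathbb E_iA\le2\lambda\mathbb E_i\Psi/\tau+C/\lambda$. Add the two surcharges and use $1/8-20\lambda\ge1/16$. ∎

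### B.5 Proof of Lemma 2

Take $q=p$. The quantity to be bounded is the expected surcharge plus
$$\sum_ip_i\,\mathbb E_i\big[L(i)-\langle p,L\rangle\big]=\sum_{i\ne j}p_ip_j(\mathbb E_i-\mathbb E_j)\Delta_{ij}.$$
Let $\alpha_{ij}=\mathbb E_i[\Delta_{ij}^2]/\tau$ and $\beta_{ij}=\mathbb E_j[\Delta_{ij}^2]/\tau$, so that $\nu_{ij}=\alpha_{ij}+\beta_{ji}$. Let $a_i$ be the $p$-mass of the actions $j\ne i$ that $i$ does not watch. Set $\theta=1/(192m)$ and $\lambda=\theta/2$. For each ordered pair, we combine its term in the last display with the negative term from Lemma 1.

*Suppose that $i$ watches $j$.* Lemma 3(a) gives $(\mathbb E_i-\mathbb E_j)\min\{\Delta_{ij},U\}\le CU/\sqrt\tau\le Cm$. The routine $\mathrm{Guard}(i,j)$ runs with probability $p_ip_j(1+a_i/2)$. The pair thus contributes at most $p_ip_j$ times
$$-\mathbb E_j(\Delta_{ij}-U)_+-\frac{a_i}2\mathbb E_i(\Delta_{ij}-U)_++Cm\le-\frac{\beta_{ij}}2-\frac{a_i\alpha_{ij}}4+Cm^2 .$$
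Here we used $\Delta^2\le2\tau(\Delta-U)_++U^2$ for $0\le\Delta\le\tau$.

*Suppose that $i$ does not watch $j$.* Let $f=\Delta_{ij}-\theta\Delta_{ij}^2/\tau\in[0,\Delta_{ij}]$. By Lemma 3(b), with $\Lambda=W_j^\tau/W_i^\tau$,
$$(\mathbb E_i-\mathbb E_j)f\le\mathbb E_i\big[(1-\Lambda)_+f\big]\le\theta\alpha_{ij}+C/\theta .$$
Hence $(\mathbb E_i-\mathbb E_j)\Delta_{ij}\le2\theta\alpha_{ij}-\theta\beta_{ij}+Cm$. Probe or Bet runs with probability $p_ip_j/2$, and its negative term contributes at most $-p_ip_j\alpha_{ij}/(64m)=-3\theta p_ip_j\alpha_{ij}$. Lemma 1(c) applies because the two orientations of a Bet pair are equally likely.

Summing over both kinds of pairs gives at most
$$Cm^2-\theta\sum_{i\ne j}p_ip_j(a_i\alpha_{ij}+\beta_{ij}).$$
Apart from a further $Cm^2$, only the terms $3\lambda\sum_xp_x\nu_{ix}$ of Lemma 1(c) remain. Their total is at most
$$\frac{3\lambda}2\sum_{i\ne x}p_ip_xa_i(\alpha_{ix}+\beta_{xi})\le\theta\sum_{i\ne j}p_ip_j(a_i\alpha_{ij}+\beta_{ij}).$$
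Adding the last two displays proves the lemma. ∎

## Appendix C: Proofs for Section 4

By conditioning on its coins, we may assume that the player is deterministic.

### C.1 Proof of Theorem 2

Let $e_t=1$ if $X_t=u$, and $e_t=-1$ otherwise. Apart from switches, twice the excess in round $t$ is at least $e_tg_t+\mathbf 1\{X_t\notin\{u,v\}\}$. Moreover,
$$g_t=(a\varphi(Z_t)-\mu)+(Y_t-Y_{t+1}).$$
By (2), the conditional mean of $e_t(a\varphi(Z_t)-\mu)$ is $a\rho/2$ when $X_t\in\{u,v\}$. For any other action $x$, Lemma 3(a) gives $W_x\varphi\le W_u\varphi+2\le3$. The conditional mean is then at least $-3a$, and $1-3a\ge a\rho/2$. Finally,
$$\sum_te_t(Y_t-Y_{t+1})=Y_{T+1}-2\sum_{t:X_t=u}(Y_{t+1}-Y_t).$$
Consequently,
$$R_T\ge\frac{a\rho T}4+\mathbb EM_T-\mathbb E\sum_{t:X_t=u}(Y_{t+1}-Y_t).\tag{3}$$

Consider a maximal run of plays of $u$. The player learns nothing during the run, so its length $n$ is determined when it starts. Its signals are therefore conditionally i.i.d. from $W_u$. The recursion for $Y$ is monotone and $1$-Lipschitz. Hence the increase of $Y$ over the run is at most $Y'_n$, where $Y'$ follows the same recursion from $Y'_0=0$.

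We bound $\mathbb EY'_n$ by Kingman's argument [14]. The variables $Q_k=(Y'_k-1/4)_+$ satisfy $Q_{k+1}=(Q_k+a\varphi-1/4)_+$ and $Q_0=0$, so they are stochastically increasing. By (2),
$$\mathbb EQ_k^2\le\mathbb EQ_{k+1}^2\le\mathbb EQ_k^2-2(\tfrac14-a)\mathbb EQ_k+a^2+\tfrac1{16}.$$
Thus $\mathbb EQ_k\le13/80$, and $\mathbb EY'_n\le13/80+a<1/4$. There are at most $M_T+1$ runs, so the last expectation in (3) is at most $(\mathbb EM_T+1)/4$. ∎

### C.2 Proof of Theorem 3

We first show that
$$d:=\mathrm{TV}(W_u^n,W_v^n)\ge\frac1{27\sqrt n}.$$
Note that $1/2\le n\rho\le1$. The centered score $\varphi-(W_u\varphi+W_v\varphi)/2$ is at most $\sqrt{2n}$ in absolute value. It has mean $\rho/2$ under $W_u$, mean $-\rho/2$ under $W_v$, and variance at most $1$ under both.

Add up the centered scores until the sum reaches $4\sqrt n$ in absolute value or $n$ terms have been used. By Kolmogorov's inequality, all $n$ terms are used with probability at least $8/9$ under either law. By Wald's identity, the two means of the stopped sum differ by at least $4/9$. Since this sum is at most $6\sqrt n$ in absolute value, the bound on $d$ follows.

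Choose $\mathcal E\subseteq\mathcal Z^n$ with $W_u^n(\mathcal E)-W_v^n(\mathcal E)=d$. For a constant $\varepsilon>0$, set
$$y=\frac{2\varepsilon}{d\sqrt n}\Big(\mathbf 1_{\mathcal E}-\frac{W_u^n(\mathcal E)+W_v^n(\mathcal E)}2\Big),\qquad\text{so that}\qquad|y|\le54\varepsilon .$$

Condition on the earlier repetitions. The player's actions in the first phase are then fixed, and we let $\bar y$ be the resulting mean of $y$. It equals $\varepsilon/\sqrt n$ for constant play of $u$, and $-\varepsilon/\sqrt n$ for constant play of $v$. If the phase contains $M$ switches, applying Lemma 3(a) to each of its $M+1$ runs gives
$$|\bar y|\le C_2\varepsilon(M+1)/\sqrt n.$$
Take $\varepsilon=\min\{1/108,1/(2C_2)\}$.

The vector $\xi$ has density $1+\bar y\psi\ge1/2$ with respect to the uniform law $\mathbb P_0$. In the second phase, let $x_t$ be $1$, $-1$ or $0$ according as the player chooses $u$, $v$ or another action. Since $x_t$ depends only on $\xi_1,\dots,\xi_{t-1}$, the sum $\sum_tx_t\xi_t$ has mean zero and second moment at most $n$ under $\mathbb P_0$. Apart from switches, the expected excess of the second phase is at least
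$$\frac14\mathbb E\sum_tx_t\xi_t=\frac{\bar y}4\,\mathbb E_0\Big[\psi\sum_tx_t\xi_t\Big]\ge-\frac{M+1}8.\tag{4}$$

Suppose that the first phase is not constant play of $u$ or of $v$, and let $N$ count its rounds outside $\{u,v\}$. Then $M+N\ge1$, and the expected excess of the two phases is at least $M+3N/4-(M+1)/8\ge1/2$.

Suppose instead that the first phase is constant play of $u$; the case of $v$ is symmetric. Let $s=\mathbb P_0(x_t\ne1\text{ for some }t)$. The player switches with probability at least $s/2$. The fourth-moment bound $\mathbb E_0|\sum_t\xi_t|\ge\sqrt{n/3}$ and Cauchy–Schwarz give
$$\mathbb E_0\Big[\psi\sum_tx_t\xi_t\Big]\ge\sqrt{n/3}-\Big(\sum_t\mathbb E_0(1-x_t)^2\Big)^{1/2}\ge\sqrt{n/3}-2\sqrt{ns}.$$
By the identity in (4), the expected excess is at least
$$\frac\varepsilon{4\sqrt3}-\frac{\varepsilon\sqrt s}2+\frac s2\ge\frac\varepsilon{4\sqrt3}-\frac{\varepsilon^2}8\ge\frac\varepsilon8 .$$

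There are $\lfloor T/(2n)\rfloor$ complete repetitions. In any remaining rounds, use the first-phase losses, under which the excess is nonnegative. Hence $R_T\ge(\varepsilon/8)\lfloor T/(2n)\rfloor\ge c\rho T-C$. ∎
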